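# A Matrix Multiplication Lower Bound for One-Pass Modified Cholesky Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

A modified Cholesky factorization of a symmetric $n\times n$ matrix $A$ is meant to factor a positive definite matrix $A+E$, where $E$ is diagonal and not much larger than the most negative eigenvalue of $A$ requires, using one elimination and $O(n^2)$ further operations. We show that this can be guaranteed only if the exponent $\omega$ of matrix multiplication equals 2. Our model is exact arithmetic without square roots, with explicit factors, and with an operation count bounded independently of $A$ and of the tolerance. The algorithm may be randomized. It receives free of charge one elimination, with any diagonal pivoting and any diagonal additions, and it may revise the factors afterwards. If it guarantees that $\|E\|$ is within a factor $\rho$ of optimal, up to the tolerance, and $\rho$ is at most a small multiple of $n$, then it needs $\Omega((n/\sqrt\rho)^\omega)$ further operations. Without pivoting, every finite $\rho$ needs $\Omega(n^\omega)$. We also give an algorithm with $\rho=2$ and $n^{\omega+o(1)}$ further operations, so the exponent is exact for each fixed $\rho\ge2$.

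## 1. Introduction

Since the work of Gill and Murray [1974], Newton-type methods have commonly dealt with an indefinite Hessian $A$ by enlarging pivots while factoring it. The result is a factorization of a positive definite matrix $A+E$ with $E$ diagonal. No such $E$ can have norm below
$$\mu(A)=\max\{0,-\lambda_1(A)\},$$
where $\lambda_1(A)$ is the smallest eigenvalue. Schnabel and Eskow [1990] identified the main difficulty as keeping $\|E\|$ near $\mu(A)$ while spending only $O(n^2)$ operations beyond a single elimination. We call this extra work the *overhead*. Their method is accurate on most test matrices, but neither it nor its successors come with a guarantee that $\|E\|/\mu(A)$ is bounded.

This paper determines the overhead that such a guarantee requires. We consider algorithms that use the four arithmetic operations exactly, may compare numbers and make random choices, and return explicit $LDL^T$ factors. Their operation count must be bounded independently of $A$ and of the tolerance $\tau$ that defines safe positive definiteness, as it is for the classical methods. Suppose such an algorithm guarantees $\|E\|\le\rho\,\mu(A)+O(\tau)$. We prove that its overhead is at least a constant times

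- $(n/\sqrt\rho)^\omega$, if $E$ is diagonal and $\rho$ is at most a small multiple of $n$;
- $(n/\rho)^\omega$, if $E$ is a symmetric matrix described by at most a small multiple of $(n/\rho)^2$ numbers and $\rho$ is at most a small multiple of $\sqrt n$;
- $n^\omega$ for every finite $\rho$, if $E$ is diagonal and the pivot order is fixed in advance.

Conversely, overhead $n^{\omega+o(1)}$ suffices for $\rho=2$. In this model, therefore, *a bounded ratio can be guaranteed with overhead $n^{2+o(1)}$ if and only if $\omega=2$.* It is not known whether $\omega=2$. The best bound of which we are aware is $\omega\le9/4$ (OpenAI [2026]).

The proof follows the algorithm on two matrices $GG^T\pm\varepsilon H$, where $G$ has $r$ columns, $H$ is positive definite, and $\varepsilon$ is tiny. The first matrix needs essentially no perturbation, while the second needs one of size $\varepsilon$. An algorithm with small overhead cannot tell them apart until almost $r$ pivots have been taken. By then the remaining diagonal entries are too few to carry a good perturbation, so earlier pivots must be changed. We show that changing them is itself as expensive as multiplying matrices.

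Section 2 defines the class of algorithms, and Section 3 reviews earlier work. Section 4 contains three lemmas about matrix multiplication. In Section 5 we prove the lower bound, Theorem 5.3.3. Section 6 gives the matching algorithm, and Section 7 states what remains open.

Throughout, $\|\cdot\|$ is the 2-norm, which equals $\|\cdot\|_\infty$ for diagonal matrices. For index sets $S$ and $J$, $M_S$ denotes the rows of $M$ in $S$, and $M_{SJ}$ the block with rows $S$ and columns $J$. Singular values are ordered $\sigma_1\ge\sigma_2\ge\cdots$.

## 2. Goals and Cost of a One-Pass Factorization

Schnabel and Eskow ask for four properties: a safely positive definite matrix is left alone, $\|E\|$ is close to $\mu(A)$, $A+E$ is reasonably conditioned, and the overhead is $O(n^2)$. Our lower bound uses only the second and the fourth.

The fourth needs a precise meaning. Comparing a total operation count with $n^3/3$ does not capture it, since the methods of Strassen [1969] are asymptotically cheaper than the elimination itself. We instead make the elimination free and count all other arithmetic.

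**Definition 2.1.** A *one-pass algorithm* of order $n$ is a finite computation tree. Its inputs are a symmetric $A\in\mathbb R^{n\times n}$, a tolerance $\tau>0$, and a random real vector, the *seed*, that is independent of $A$ and $\tau$. A value is *available* if it is an input, a real constant of the tree, or was produced earlier on the path. There are three kinds of nodes.

1. An *arithmetic node* adds, subtracts, multiplies or divides two available values.
2. A *comparison node* branches according to the order of two available values.
3. An *elimination step* names an index not yet eliminated and an available value $\delta$, the *shift*. It adds $\delta$ to that diagonal entry of the current Schur complement, which is initially $A$, and eliminates the index. The pivot, the multipliers, and all entries of the new Schur complement become available.

Each leaf names a permutation matrix $\hat P$, and available values as the entries of a unit lower triangular $\hat L$ and a diagonal $\hat D$. It also specifies a symmetric matrix $E=\Phi(e_1,\dots,e_s)$, where the $e_i$ are available values and $\Phi$ is a polynomial map attached to the leaf.

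The *overhead* $T$ is the largest number of arithmetic nodes on a path. We say that $E$ has $s$ *parameters*.

A diagonal $E$ has $n$ parameters. A sparse $E$ has one for each nonzero entry, and a matrix of rank $q$ in factored form has $q(n+1)$.

**Definition 2.2.** The algorithm has *ratio* $\rho\ge1$ if there is a continuous function $K$ with the following property. For every $A$ and $\tau$, with probability at least $2/3$, no divisor or pivot is zero, $\hat D$ is positive definite, and
$$\hat P(A+E)\hat P^T=\hat L\hat D\hat L^T,\qquad \|E\|\le\rho\,\mu(A)+K(A)\,\tau. \tag{2.1}$$
When all this holds we say that the run *succeeds*.

These definitions are generous to the algorithm. Comparisons are free, so complete diagonal pivoting costs nothing. Every Schur complement stays available. The output need not be the factorization that the pass produced, so the algorithm may finish the elimination, inspect it, and then update or reorder the factors. It is charged only for the arithmetic it uses in doing so.

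## 3. Earlier Methods and Lower Bounds

The method of Gill, Murray, and Wright [1981] has the form of Definition 2.1 with $T=O(n^2)$. So does that of Schnabel and Eskow [1990], apart from one square root taken for its last $2\times2$ block. Their bounds on $\|E\|$ are in terms of the entries of $A$, not of $\mu(A)$. Schnabel and Eskow exhibit a nearly rank one matrix with $\mu(A)=0.378$ on which their method gives $\|E\|=1049.4$. Our test matrices are also small perturbations of positive semidefinite matrices of deficient rank. Refinements of these methods appear in Schnabel and Eskow [1999] and in the survey of Fang and O'Leary [2008].

Moré and Sorensen [1979] and Cheng and Higham [1998] modify a symmetric indefinite factorization, which gives a dense $E$. Their perturbations can be bounded in terms of $\mu(A)$, but the bounds involve the condition number of the triangular factor, which can be exponential in $n$. We know of no earlier lower bound on the overhead of a modified Cholesky factorization.

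Many problems of linear algebra are as hard as matrix multiplication; see Baur and Strassen [1983] and Bürgisser, Clausen, and Shokrollahi [1997]. Demmel, Diament, and Malajovich [2001] relate the cost of guaranteed error bounds to that of testing whether a matrix product is zero. The result closest to our argument is due to Andrews [2022], building on Andrews and Forbes [2022]: every nonzero polynomial that vanishes on matrices of low rank is as hard as a matrix product of comparable order. Lemma 4.3 below is a version of this for symmetric matrices.

Such results do not by themselves bound the overhead. The free pass supplies a determinant and a test of positive definiteness, and it contains large matrix products. The work below lies in showing that none of this helps to choose or change the early pivots.

## 4. Three Lemmas on Matrix Multiplication

Let $X=(X_1,X_2,X_3)$ be a triple of real $h\times h$ matrices, and let $v$ be a function that is smooth near $X=0$. We write $v_a$, $v_{ab}$ and $v_{123}$ for the parts of its Taylor series that are linear in each of the indicated matrices and do not involve the others. We call $v$ *separable* if it has the form $f_1(X_1)+f_2(X_2)+f_3(X_3)$. In that case $v_{ab}=0$ for $a\ne b$, and $v_{123}=0$.

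The *rank* of a trilinear form is the least number of products of three linear forms that sum to it. The *border rank* is the least $R$ for which it is a limit of forms of rank at most $R$. We take both over $\mathbb C$. The forms of border rank at most $R$ make up a Zariski closed set. The border rank of $\operatorname{tr}(X_1X_2X_3)$ is at least $h^\omega$ (Bini [1980]; see Bürgisser, Clausen, and Shokrollahi [1997], Chapter 15).

For $s<h^2$, let $\mathcal C(R,s)$ be the set of trilinear forms that have border rank at most $R$ when restricted to some triple $V_1\times V_2\times V_3$ of subspaces of $\mathbb C^{h\times h}$, each of codimension $s$.

The shifts may depend on $A$ in a complicated way, and the pass returns complicated functions of them for free. However, there are few shifts. The next definition isolates this feature.

A *program* is a finite sequence of functions smooth near $X=0$, some of which are marked as *keys*. Each member is of one of three types:

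- a linear combination of earlier members;
- a *charged* member $\varphi(u,w)$, where $u,w$ are earlier members and $\varphi$ is smooth;
- a *free* member $\varphi(X,z(X))$, where $z$ is a possibly empty list of earlier keys, $\varphi$ is smooth, and $\varphi(X,z(0))$ is separable.

**Lemma 4.1.** *If a program has at most $N$ charged members and at most $s$ keys, then $v_{123}\in\mathcal C(12N,s)$ for every member $v$.*

**Proof.** Restrict each $X_a$ to a subspace $V_a$ of codimension $s$ on which $z_a=0$ for every key $z$. For $a<b$, let $W_{ab}$ be the span of the products
$$u_au_b,\quad u_aw_b,\quad w_au_b,\quad w_aw_b,$$
taken over all charged members $\varphi(u,w)$. Let
$$W=W_{12}\otimes V_3^*+W_{13}\otimes V_2^*+W_{23}\otimes V_1^*.$$
Each $W_{ab}$ is spanned by at most $4N$ products of two linear forms, so every element of $W$ has rank at most $12N$. We show by induction that $v_{ab}\in W_{ab}$ and $v_{123}\in W$ for each member $v$.

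This is clear for linear combinations. Let $v=\varphi(u,w)$. By the chain rule, $v_{ab}$ is a combination of $u_{ab}$, $w_{ab}$ and the four products above. Similarly $v_{123}$ is a combination of $u_{123}$, $w_{123}$, terms such as $u_{ab}w_c$, and terms such as $u_1w_2u_3$. All of these lie in $W$.

Finally let $v$ be free. On the chosen subspaces $z(X)-z(0)=O(\|X\|^2)$, and so
$$v=\varphi(X,z(0))+\sum_j\bigl(z^{(j)}(X)-z^{(j)}(0)\bigr)\,\frac{\partial\varphi}{\partial z^{(j)}}(X,z(0))+O(\|X\|^4).$$
The first term is separable. Thus $v_{ab}$ is a combination of the $z^{(j)}_{ab}$, and $v_{123}$ is a combination of the $z^{(j)}_{123}$ and of products of $z^{(j)}_{ab}$ with linear forms in the third matrix. □

The next lemma shows that the restriction to subspaces loses little. The use of Borel-fixed subspaces for this purpose follows Landsberg and Michałek [2017].

**Lemma 4.2.** *The set $\mathcal C(R,s)$ is closed and is preserved by scalar multiplication. If it contains $\operatorname{tr}(X_1X_2X_3)$ and $h>2\sqrt s$, then $R\ge(h-2\sqrt s)^\omega$.*

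**Proof.** Consider the quadruples $(t,V_1,V_2,V_3)$ for which the restriction of $t$ has border rank at most $R$. In local coordinates on the Grassmannians this is a polynomial condition. Since the Grassmannians are compact, $\mathcal C(R,s)$ is closed. Scalar multiplication clearly preserves it.

Now take $t=\operatorname{tr}(X_1X_2X_3)$. The admissible triples form a nonempty closed subset of a projective variety. This subset is invariant under
$$(X_1,X_2,X_3)\mapsto(g_1X_1g_2^{-1},\,g_2X_2g_3^{-1},\,g_3X_3g_1^{-1}),$$
for invertible upper triangular $g_1,g_2,g_3$. A connected solvable group acting on a nonempty projective variety has a fixed point (Borel [1991], Theorem 10.4). Hence we may assume that each $V_a$ is invariant under left and right multiplication by such matrices.

Invariance under diagonal matrices shows that $V_a$ is spanned by matrix units. If it contains the unit $(i,j)$, it contains each $(i',j')$ with $i'\le i$ and $j'\ge j$. So if $(i,j)$ is missing, at least $(h+1-i)j$ units are missing, and $(h+1-i)j\le s$. With $q=\lfloor\sqrt s\rfloor$, every $V_a$ therefore contains all units with $q<i,j\le h-q$. On these central blocks $t$ is matrix multiplication of order $h-2q$. □

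**Lemma 4.3.** *Let $f$ be a nonzero polynomial on the symmetric matrices of some order, vanishing at every positive semidefinite matrix of rank at most $3h$. Then there are affine maps $B_\eta$, from triples $X$ to symmetric matrices, and scalars $c_\eta$ such that*
$$c_\eta\,(f\circ B_\eta)_{123}\to\operatorname{tr}(X_1X_2X_3)\qquad\text{as }\eta\to0^+.$$

**Proof.** For unit lower triangular $U$ write
$$f(U\operatorname{diag}(d)U^T)=\sum_\alpha f_\alpha(U)\,d^\alpha ,$$
summing over the $\alpha$ with $f_\alpha\not\equiv0$. The sum is nonempty. It vanishes when $d\ge0$ has at most $3h$ nonzero entries, and hence whenever $d$ has at most $3h$ nonzero entries. So every $\alpha$ that occurs has more than $3h$ nonzero entries.

Choose weights $0<w_1<w_2<\cdots$ for which the numbers $w^T\alpha$ are distinct. Let $\alpha$ now be the minimizer, choose $U_0$ with $f_\alpha(U_0)\ne0$, and put $\Lambda=\operatorname{diag}(\eta^{w_j})$. A matrix $B$ near $I$ has a factorization $U\operatorname{diag}(d(B))U^T$, where $d(B)$ lists its pivots. Since $\Lambda U\Lambda^{-1}\to I$,
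$$\eta^{-2w^T\alpha}f(U_0\Lambda B\Lambda U_0^T)\to f_\alpha(U_0)\,d(B)^\alpha \tag{4.1}$$
uniformly near $B=I$. The left sides are polynomials of bounded degree in $B$, so their coefficients converge too.

Choose sets $I_1<I_2<I_3$ of $h$ indices each, on which $\alpha_j\ne0$. Put $B=I+N$, where $N$ is symmetric, has the blocks
$$N_{I_1I_2}=X_1,\qquad N_{I_2I_3}=X_2,\qquad N_{I_3I_1}=X_3,$$
and is zero outside these blocks and their transposes. Let $b$ be the part of column $j$ of $N$ above the diagonal, and let $N'$ be the leading block of order $j-1$. Then
$$d_j=1-b^T(I+N')^{-1}b=1-b^Tb+b^TN'b+O(\|X\|^4).$$
The cubic term is $2(X_3X_1X_2)_{jj}$ for $j\in I_3$, and is zero otherwise. No $d_j$ has a linear term, so the cubic part of $d(B)^\alpha$ is
$$2\sum_{j\in I_3}\alpha_j\,(X_3X_1X_2)_{jj}.$$
Rescaling the rows of $X_3$ turns this into $\operatorname{tr}(X_1X_2X_3)$, and (4.1) gives the result. □

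## 5. The Lower Bound

Consider a one-pass algorithm with overhead $T$ whose $E$ has $s$ parameters. If it stops before eliminating every index, we complete the pass, choosing shifts that make the remaining pivots equal to 1. Thus every path has $n$ elimination steps and at most $T+n$ arithmetic nodes.

Choose integers
$$r=\lfloor n/100\rfloor,\qquad 1\le h\le r/20,\qquad k=r-3h,$$
and suppose, aiming at a contradiction, that
$$h>2\sqrt{n+s},\qquad 132\,(T+n)<\bigl(h-2\sqrt{n+s}\bigr)^\omega. \tag{5.1}$$
Put $\mathcal C=\mathcal C(132(T+n),\,n+s)$. By Lemma 4.1, $\mathcal C$ contains $v_{123}$ for every member $v$ of a program with at most $11(T+n)$ charged members and $n+s$ keys. By Lemma 4.2, $\mathcal C$ is closed and contains no nonzero multiple of $\operatorname{tr}(X_1X_2X_3)$.

In Sections 5.1 and 5.2 the seed is fixed and is treated as a list of constants. A *path* means one that some input follows to a leaf without a zero divisor or pivot. The values on a path are rational functions of $(A,\tau)$. When discussing a single path we number the indices in their order of elimination, and we write
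$$S=\{1,\dots,k\},\qquad J=\{k+1,\dots,n\},\qquad \Delta=\operatorname{diag}(\delta_1,\dots,\delta_n).$$
A nonzero polynomial $p(A,\tau)$ can be written as $\tau^e(p^*(A)+O(\tau))$ with $p^*\not\equiv0$. We call $p^*$ its *lowest coefficient*.

### 5.1 The first steps cannot detect a small perturbation

We write each value $v$ on a path as a quotient $p_v/q_v$ of polynomials in $(A,\tau)$, never cancelling common factors. Inputs and constants have denominator 1. At an arithmetic node we use the usual rules for fractions, which take at most three multiplications.

A value supplied by step $j$ of the pass is a quotient of two minors of $A+\operatorname{diag}(\delta_1,\dots,\delta_j,0,\dots,0)$, the denominator being a leading principal minor. We multiply both minors by $q_{\delta_1}\cdots q_{\delta_j}$. A minor is affine in each shift, so the results are polynomials in the entries of $A$ and in the $p_{\delta_i}$ and $q_{\delta_i}$. With these conventions, $q_v\ne0$ at every input that follows the path as far as $v$.

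Call a value *early* if it is available by the end of step $k$, or is the difference of two such values.

**Lemma 5.1.1.** *Assume (5.1). Let $p$ be the numerator or denominator of an early value on some path, with $p\not\equiv0$. Then $p^*(GG^T)\ne0$ for almost every $G\in\mathbb R^{n\times r}$.*

**Proof.** If not, the polynomial $p^*(GG^T)$ vanishes identically in $G$. Choose a positive definite $A^0$ with $p^*(A^0)\ne0$. Let $A(B)$ be the matrix that agrees with $A^0$ outside the block $JJ$ and whose Schur complement on $J$ is $B$.

The polynomial $f(B)=p^*(A(B))$ is nonzero. If $B$ is positive semidefinite of rank at most $3h$, then $A(B)$ is positive semidefinite of rank at most $r$, and so $f(B)=0$. Take $B_\eta$ and $c_\eta$ from Lemma 4.3.

Fix $\eta$ and $\tau$, and substitute $A=A(B_\eta(X))$. The entries of $A$ are then affine in $X$, and they are constant outside the block $JJ$. We build a program for $p$ by forming numerators and denominators along the path. The keys are $p_{\delta_i}$ and $q_{\delta_i}$ for $i\le k$, and there are at most $n$ of them.

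Consider a value $v$ supplied by one of the first $k$ steps. Its denominator is a polynomial in the keys alone, and hence a free member. So is its numerator, unless $v$ is an entry $(i,l)$ of a Schur complement with $i,l\in J$. In that case the numerator is $A_{il}q_v$ plus a polynomial in the keys, which requires one charged member.

There are at most $T+n+1$ arithmetic operations, counting a final difference. Each requires at most three multiplications and has two operands. The only other supplied values we need are shifts. The number of charged members is therefore at most
$$5(T+n+1)+k\le11(T+n).$$
It follows that the trilinear part of $\tau^{-e}p(A(B_\eta(X)),\tau)$ lies in $\mathcal C$. Letting $\tau\to0$ gives $(f\circ B_\eta)_{123}\in\mathcal C$. Multiplying by $c_\eta$ and letting $\eta\to0$ gives $\operatorname{tr}(X_1X_2X_3)\in\mathcal C$, a contradiction. □

**Lemma 5.1.2.** *Assume (5.1). For almost every $G\in\mathbb R^{n\times r}$ there is a neighborhood of $(GG^T,0)$ in which all inputs $(A,\tau)$ on which the algorithm succeeds follow the same path up to the end of step $k$.*

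**Proof.** There are finitely many polynomials $p$ as in Lemma 5.1.1. For almost every $G$, each of the polynomials $\tau^{-e}p$ is nonzero at $(GG^T,0)$, and so has constant sign nearby. For $\tau>0$ these signs determine the result of each comparison made before the end of step $k$. □

### 5.2 The first steps cannot be revised

To each path we attach the following finite list of rational functions of $(A,\tau)$: its values and their differences, the entries of $E$, the function $\det\hat D-\det(A+E)$, and the minors of the $2k\times n$ matrix
$$Z=\begin{bmatrix}(A+\Delta)_S\\ (A+E)_S\end{bmatrix}.$$
Write each as a quotient of polynomials. Let $\mathcal P$ be the set of nonzero polynomials that occur in this way, over all paths. We call an input *regular* if no member of $\mathcal P$ vanishes there. A listed function that vanishes at a regular input vanishes identically.

If the algorithm simply outputs the factors from its pass, then $E=\Delta$ and $Z$ has rank $k$. The next lemma says that small overhead allows only a limited departure from this.

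**Lemma 5.2.1.** *Assume (5.1). If the algorithm succeeds at a regular input, then on the path it follows, $Z$ has rank less than $k+3h$ over the field of rational functions.*

**Proof.** Let the input be $(A^0,\tau)$, and keep $\tau$ fixed. By regularity, all nearby matrices follow the same path, $\det\hat D=\det(A+E)$ holds identically, and $Z$ has its generic rank at $A^0$. Suppose this rank is at least $k+3h$. Let $\Delta^0$ and $E^0$ be the values at $A^0$, and write
$$A^0+\Delta^0=LDL^T,\qquad \Gamma=(A^0+E^0)^{-1}.$$
Here $L$ and $D$ are the factors from the pass, and $\Gamma$ is positive definite.

We will construct a family $A(X)$ through $A^0$ along which the pass supplies only free members, while $\log\det(A(X)+E^0)$ contains a matrix product.

*Choice of directions.* Let $U$ consist of the first $k$ columns of $LD$, so that $(A^0+\Delta^0)_S=L_{SS}U^T$. The lower half of $Z\Gamma$ is $[\,I\ \ 0\,]$. Hence the columns $J$ of $U^T\Gamma$ form a matrix of rank at least $3h$. Choose $3h$ independent rows of that matrix, and divide their indices into sets $I_1,I_2,I_3\subset S$ of size $h$. Let $Q_a$ consist of the columns $I_a$ of the identity, and put $U_a=LDQ_a$.

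There are $n\times h$ matrices $P_1,P_2,P_3$, zero outside the rows $J$, such that, with subscripts taken modulo 3,
$$U_a^T\Gamma P_b=\begin{cases}I,&b=a+1,\\0,&\text{otherwise,}\end{cases}\qquad\qquad P_a^T\Gamma P_b=0\quad(a\ne b). \tag{5.2.1}$$
To see this, consider the map $x\mapsto[U_1\ U_2\ U_3]^T\Gamma x$ on vectors supported in $J$. It is onto $\mathbb R^{3h}$, and its kernel $\mathcal N$ has dimension $n-k-3h\ge3h$. Satisfy the first condition by an $n\times3h$ matrix $P'$ whose columns are supported in $J$ and are $\Gamma$-orthogonal to $\mathcal N$. For large $t$, choose $P''$ with columns in $\mathcal N$ and $P''^T\Gamma P''=tI-P'^T\Gamma P'$. Then $[P_1\ P_2\ P_3]=P'+P''$ satisfies both conditions.

Now define
$$L(X)=L+\sum_{a=1}^3P_aX_aQ_a^T,\qquad A(X)=L(X)DL(X)^T-\Delta^0 .$$
The matrix $L(X)$ is unit lower triangular, and each of its columns depends on at most one $X_a$.

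*The determinant contains a matrix product.* Let $F(X)=\log\det(A(X)+E^0)$. The entries of $A(X)$ are separable, and the part of $A(X)$ that is linear in $X_a$ is
$$M_a=P_aX_aU_a^T+U_aX_a^TP_a^T .$$
The series for $\log\det$ gives
$$F_{123}=2\operatorname{tr}(\Gamma M_1\Gamma M_2\Gamma M_3).$$
Expand this into eight terms. Any term that uses $U_aX_a^TP_a^T$ contains a factor $P_a^T\Gamma P_{a+1}$ or $P_a^T\Gamma U_{a+1}$, and both are zero by (5.2.1). The one remaining term gives
$$F_{123}=2\operatorname{tr}(X_1X_2X_3). \tag{5.2.2}$$

*The algorithm gives a short program for $F$.* Run the algorithm on $A(X)$ for $X$ near 0. Take as keys the $n$ shifts and the $s$ parameters of $E$, and make each arithmetic node a charged member.

Every value supplied by the pass is a smooth function of $X$ and of the shifts already chosen. If the shifts are frozen at $\Delta^0$, the pivots are the entries of $D$ and the multipliers are those of $L(X)$. Each Schur complement is then, up to a constant matrix, a block of a sum of terms $D_{jj}\ell_j\ell_j^T$, where $\ell_j$ is column $j$ of $L(X)$. All these functions are separable. So the supplied values are free members.

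With $n$ more charged members we form
$$\log\det\hat D=\log\det\bigl(A(X)+\Phi(e(X))\bigr).$$
The function
$$\varphi(X,e)=\log\det(A(X)+\Phi(e))-F(X)$$
vanishes identically in $X$ when $e=e(0)$. Hence $\varphi(X,e(X))$ is a free member, and subtracting it from $\log\det\hat D$ gives $F$.

This program has at most $T+2n$ charged members and $n+s$ keys. Thus $F_{123}\in\mathcal C$, contradicting (5.2.2). □

### 5.3 The complete lower bound

It remains to show that the indices left after step $k$ cannot carry a good perturbation. Let $S$ be any set of $k$ indices and $J$ its complement. We say that $S$ is *$\theta$-bad* for $G\in\mathbb R^{n\times r}$ if $\ker G^T$ has a subspace of dimension $6h$ on which $\|x_J\|\le\theta\|x\|$.

**Lemma 5.3.1.** *Assume (5.1), and suppose the algorithm has ratio $\rho$. Let $G$ be a random $n\times r$ matrix with a density. Suppose that, with probability at least $0.9$, every set that the algorithm can eliminate in its first $k$ steps is $\theta$-bad for $G$. Then $2\rho\theta\ge1$. If $E$ is always diagonal, then $2\rho\theta^2\ge1$.*

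**Proof.** Let $H$ be uniformly distributed on the symmetric matrices with $I\prec H\prec2I$, independently of $G$. For $\varepsilon,\tau\in\{1,\frac12,\frac13,\dots\}$, run the algorithm with the same seed on
$$A^+=GG^T+\varepsilon H\qquad\text{and}\qquad A^-=GG^T-\varepsilon H .$$
Note that $\mu(A^+)=0$ and $\mu(A^-)\le2\varepsilon$. Both runs succeed with probability at least $1/3$.

If every event in a sequence has probability at least $1/3$, then with probability at least $1/3$ infinitely many of them occur. Applying this twice, the following event has probability at least $1/3$:

(i) for infinitely many $\varepsilon$, both runs succeed for infinitely many $\tau$.

Fix a seed for which (i) has conditional probability at least $1/3$. We can then fix $G$ and $H$ satisfying (i) and the following conditions, the last two of which hold almost surely:

(ii) every possible set of first $k$ pivots is $\theta$-bad for $G$;

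(iii) Lemma 5.1.2 applies to $G$, and any $k$ rows of $G$ are independent;

(iv) $p^*(A^\pm)\ne0$ for all $p\in\mathcal P$ and all $\varepsilon$.

Take a small $\varepsilon$ as in (i). Along a sequence $\tau\to0$, the two runs succeed and follow two fixed paths. Their inputs are regular for small $\tau$, by (iv). By (iii) the paths agree through step $k$. They therefore share the set $S$, which does not depend on $\varepsilon$, and the rational functions $\delta_1,\dots,\delta_k$. Let $E^+$ and $E^-$ be the rational matrix functions that the two paths output.

The matrix $(A+\Delta)_S$ is common to both paths and has rank $k$. Lemma 5.2.1, applied to each path, gives
$$\operatorname{rank}\begin{bmatrix}(A+E^+)_S\\ (A+E^-)_S\end{bmatrix}<k+6h \tag{5.3.1}$$
over the field of rational functions. Hence (5.3.1) holds at every regular input, and in particular at $(A^-,\tau)$.

We have $\|E^+(A^+,\tau)\|\le K(A^+)\tau$ along our sequence. By (iv), each nonzero entry of $E^+$ must therefore have a numerator that vanishes to higher order in $\tau$ than its denominator. By (iv) again, $E^+(A^-,\tau)\to0$.

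Pass to a subsequence along which the bounded matrices $E^-(A^-,\tau)$ converge, say to $E_\varepsilon$. Rank cannot increase in a limit, so
$$\|E_\varepsilon\|\le2\rho\varepsilon,\qquad A^-+E_\varepsilon\succeq0,\qquad \operatorname{rank}\begin{bmatrix}(A^-)_S\\ (E_\varepsilon)_S\end{bmatrix}<k+6h .$$
Now let $\varepsilon\to0$ along a subsequence for which $E_\varepsilon/\varepsilon$ converges, say to $Y$. Then
$$\|Y\|\le2\rho,\qquad x^TYx\ge\|x\|^2\ \text{ for }x\in\ker G^T,\qquad \operatorname{rank}\begin{bmatrix}(GG^T)_S\\ Y_S\end{bmatrix}<k+6h .$$
The matrix $(GG^T)_S$ has rank $k$ and annihilates $\ker G^T$. So the restriction of $Y_S$ to $\ker G^T$ has rank less than $6h$. By (ii) there is a unit vector $x\in\ker G^T$ with $(Yx)_S=0$ and $\|x_J\|\le\theta$. For this vector,
$$1\le x^TYx=x_J^T(Yx)_J\le2\rho\theta .$$
If $E$ is always diagonal then so is $Y$. In that case $\|(Yx)_J\|\le2\rho\theta$, and we obtain $1\le2\rho\theta^2$. □

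No pivoting strategy can avoid bad sets, because for a Gaussian matrix every set is bad.

**Lemma 5.3.2.** *There is an absolute constant $C$ such that, if $C\sqrt n\le h\le r/20$ and $G$ has independent standard normal entries, then with probability at least $0.9$ every set of $k$ indices is $(Ch/n)$-bad for $G$.*

**Proof.** We use two known facts about matrices $M$ with independent standard normal entries.

- If $M$ is $r\times r$ and $1\le d\le r/2$, then $\sigma_{r-d}(M)\le C_1d/\sqrt r$ with probability at least $1-C_1e^{-d^2/C_1}$, for an absolute constant $C_1$ (Szarek [1991]).
- If $M$ is $N\times r$ with $N\ge r$, then $\sigma_r(M)\ge\sqrt N-\sqrt r-t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek [2001], Theorem II.13).

Fix $S$. Apply the first fact, with $d=9h$, to an $r\times r$ submatrix of $G$ containing $G_S$. Apply the second to $G_J$, with $t=0.4\sqrt n$. Deleting rows does not increase singular values, so
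$$\sigma_{r-9h}(G_S)\le9C_1h/\sqrt r,\qquad \sigma_r(G_J)\ge\sqrt n/3,$$
except with probability $C_1e^{-81h^2/C_1}+e^{-0.08n}$. There are at most $(100e)^{n/100}\le e^{0.06n}$ sets $S$. If $C$ is large, then $n$ is large and $h^2\ge C^2n$, so both inequalities hold for all $S$ with probability at least $0.9$.

The matrix $G_S$ has $r-3h$ rows. Hence there is a subspace of dimension $6h$ of vectors $u\in\mathbb R^S$ with $\|G_S^Tu\|\le9C_1h\|u\|/\sqrt r$. For such $u$, put $x_S=u$, and let $x_J$ be the least norm solution of $G_J^Tx_J=-G_S^Tu$. Then $x$ depends linearly on $u$, $G^Tx=0$, and
$$\|x_J\|\le\frac{27C_1h}{\sqrt{rn}}\,\|u\|\le\frac{Ch}{n}\,\|x\|.\qquad\square$$

We can now prove the main result.

**Theorem 5.3.3.** *There is an absolute constant $c>0$ with the following property. Consider a one-pass algorithm of order $n$, in the sense of Definitions 2.1 and 2.2, with ratio $\rho$ and overhead $T$, whose perturbation $E$ has $s$ parameters. Let*

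- (a) *$m=n/\sqrt\rho$, if $E$ is always diagonal; or*
- (b) *$m=n/\rho$, in general; or*
- (c) *$m=n$, if the order of elimination is fixed in advance.*

*If $n+s\le cm^2$, then $T\ge c\,m^\omega$.*

**Proof.** Take $h=\lfloor m/C_2\rfloor$, where $C_2$ is an absolute constant so large that $C_2\ge3C$ and $h\le r/20$. If $c$ is small enough, then $n+s\le cm^2$ implies
$$h\ge m/(2C_2),\qquad h\ge\max\{C,4\}\sqrt{n+s}.$$
Suppose that (5.1) holds.

In cases (a) and (b), take $G$ Gaussian and $\theta=Ch/n$, as in Lemma 5.3.2. Then $2\rho\theta^2\le2/9$ in case (a), and $2\rho\theta\le2/3$ in case (b). Both contradict Lemma 5.3.1.

In case (c) there is only one set $S$. Let $G^0$ have full column rank and satisfy $G^0_S=0$. For $G$ in a small enough ball around $G^0$, every $u\in\mathbb R^S$ extends linearly to a vector $x\in\ker G^T$ with $\|x_J\|\le\|u\|/(3\rho)$. Since $k\ge6h$, the set $S$ is $1/(3\rho)$-bad for these $G$. Taking $G$ uniform in the ball again contradicts Lemma 5.3.1.

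So the second inequality in (5.1) fails. Using $2\le\omega\le3$, we get
$$132\,(T+n)\ge(h/2)^\omega\ge m^\omega/(4C_2)^3 .$$
Since $n\le cm^2\le cm^\omega$, the theorem follows when $c$ is small enough. □

For diagonal $E$ we have $s=n$, so the hypothesis in case (a) is $\rho\le cn/2$. Overhead $O(n^2)$ therefore forces
$$\rho=\Omega\bigl(n^{2-4/\omega}\bigr).$$
For fixed $\rho$, case (b) gives $T=\Omega(n^\omega)$ whenever $E$ has $o(n^2)$ nonzero entries, or is given in factored form with rank $o(n)$. Case (c) applies to unpivoted methods, such as the version used by Gould that Schnabel and Eskow describe in their conclusions.

## 6. A Matching Algorithm

With overhead $n^{\omega+o(1)}$ we can choose a multiple of the identity before the pass begins. The only point that needs care is to make the cost independent of $\tau$ and of the scale of the eigenvalues.

We use the standard fact that recursive block elimination finds the pivots of a matrix, in their natural order and up to the first zero pivot, in $n^{\omega+o(1)}$ operations (Strassen [1969]; Bunch and Hopcroft [1974]). In particular, it tests positive definiteness at this cost.

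**Algorithm 6.1.** Here $C_3$ is a large absolute constant.

1. If $A-\tau I$ is positive definite, set $E=0$ and go to step 5.
2. Draw $n\times n$ matrices $\Omega_1,\Omega_2$ with independent entries uniform on $[-1,1]$. Compute the pivots $\pi_j$ of $\Omega_1A\Omega_2$ that precede the first zero pivot.
3. Sort the numbers $\tau$, $\|A\|_\infty+\tau$, and $2^i|\pi_j|$ for integers $|i|\le C_3n\log(2n)$.
4. By binary search find the least number $t$ in this list for which $A+tI$ is positive definite. Set $E=(t+\tau)I$.
5. Factor $A+E$ in one pass, without pivoting.

**Theorem 6.2.** *Algorithm 6.1 has overhead $n^{\omega+o(1)}$. It always gives $\lambda_1(A+E)>\tau$, and it gives $E=0$ if $\lambda_1(A)>\tau$. With probability at least $2/3$,*
$$\|E\|\le2\mu(A)+2\tau.$$

**Proof.** The list has $O(n^2\log n)$ members, so step 4 makes $O(\log n)$ tests. This gives the cost. The two deterministic claims are immediate, and so is the bound when $\mu(A)=0$. It remains to show that, if $\mu(A)>0$, the list meets $(\mu(A),2\mu(A)]$ with probability at least $2/3$.

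For $j\le\operatorname{rank}A$, let $g_j$ be the leading minor of order $j$ of $\Omega_1A\Omega_2$, and let $a_j$ be the largest absolute value of a minor of order $j$ of $A$. By the Cauchy–Binet formula, $g_j$ is homogeneous of degree $2j$ in the random entries and is affine in each of them. It has at most $n^{2j}$ monomials, and its coefficients are, up to sign, the minors of order $j$ of $A$. Thus $|g_j|\le n^{2j}a_j$.

If $y$ is uniform on $[-1,1]$, then $|uy+w|<\beta|u|$ with probability at most $\beta$, for any fixed $u$ and $w$. Apply this in turn to the variables of a monomial whose coefficient is $\pm a_j$. It shows that $|g_j|\ge\beta^{2j}a_j$ except with probability $2j\beta$. With $\beta=1/(6n^2)$, these bounds hold for all $j$ with probability at least $2/3$.

The $j$th compound matrix of $A$ has norm $\sigma_1(A)\cdots\sigma_j(A)$, and this lies between $a_j$ and $n^ja_j$. Therefore $|\pi_j|=|g_j/g_{j-1}|$, with $g_0=1$, is within a factor $2^{O(n\log 2n)}$ of $\sigma_j(A)$. Since $\mu(A)$ is one of the nonzero singular values, the list meets the required interval. □

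**Corollary 6.3.** *For each fixed $\rho\ge2$, the least overhead of a one-pass algorithm with diagonal $E$ and ratio $\rho$ is $n^{\omega+o(1)}$. In particular, it is $n^{2+o(1)}$ if and only if $\omega=2$.*

**Proof.** Combine Theorem 5.3.3(a) with Theorem 6.2. □

## 7. Summary and Conclusions

In the model of Section 2, a diagonal perturbation within a fixed factor $\rho\ge2$ of optimal requires, and can be obtained with, an overhead whose exponent is $\omega$. Randomization, pivoting, and revision of the factors after the pass do not lower this exponent. Any algorithm in this model that met the accuracy and cost goals of Schnabel and Eskow together would prove that $\omega=2$. One with bounded ratio and overhead $O(n^\beta)$, $\beta<9/4$, would already improve the best known bound for matrix multiplication.

The result has limits. It excludes quadratic overhead only if $\omega>2$, since no superquadratic lower bound for matrix multiplication is known. It concerns worst case guarantees in exact arithmetic, and so is consistent with the good practical performance of the classical methods.

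The requirement that the cost be independent of $\tau$ cannot simply be dropped. With high probability, the Lanczos method estimates $\mu(A)$ to within $\tau$ in $O(n^2(1+\sqrt{\|A\|/\tau})\log n)$ operations (Kuczyński and Woźniakowski [1992]). Our theorem also says nothing about methods that solve with $A+E$ without forming its factors.

Three questions remain open. The first is whether the bound holds when square roots are allowed; Section 5.1 relies on writing each value as a quotient of polynomials. The second is whether it holds for an arbitrary dense $E$; Section 5.2 relies on $E$ having few parameters. The third is the exact dependence of the overhead on $\rho$ when $\rho$ grows as a power of $n$.
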